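\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\title{Bootstrap Bias Corrections Can Create Bias in Ensembles of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what can be guaranteed about the residual bootstrap bias correction of Hooker and Mentch. We show that for greedy trees it can create a bias of constant size where there was almost none. This happens for any number of trees, even if the true error distribution is known. Our examples have binary features, homoscedastic Gaussian errors and a bounded regression function that depends on the sample size $n$. With four features and bagged trees of depth three, the ensemble has mean squared error $O(n^{-1}\log^6 n)$ and its correction has squared bias at least $1/2-o(1)$. At a fixed noise level this loss is the largest possible, up to logarithms. With polylogarithmically many features, entered as duplicated columns, the correction raises the squared bias of a random forest with default settings from at most $n^{-1+o(1)}$ to at least $1-o(1)$ times the variance of the signal. In the other direction, changing one coefficient in the first example gives a subsampled ensemble whose error the correction reduces from a constant to at most $n^{-1/2+o(1)}$.
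\end{abstract}

\section{Introduction}

This paper studies the best and worst that a bootstrap bias correction can do for bagged trees \cite{Breiman1996} and random forests (RF) \cite{Breiman2001}. Hooker and Mentch \cite{HM} treat a fitted ensemble $\hat F$ as the truth, grow a second ensemble $\hat F^o$ on responses simulated from it, and report $\hat F^c=2\hat F-\hat F^o$. In their case studies this lowered squared error by as much as 74\% and never raised it by more than 8\%. Their theory concerns Monte Carlo error, and they leave the statistical properties of the correction open.

It is natural to hope for a theorem saying that the correction is never very harmful. For a symmetric linear smoother $S$ with eigenvalues in $[0,1]$, such a theorem is classical. With centered residuals the correction gives $2S-S^2$, which is Tukey's twicing \cite{Tukey1977,BuhlmannYu2003}. Summed over the design points, the squared bias cannot increase and the variance grows at most fourfold. Among other corrections for forests, \cite{CKU} prove that a generalized jackknife lowers the order of the bias when the cuts ignore the responses. The boosted forest of \cite{GhosalHooker} fits a second ensemble to the residuals, and outperformed $\hat F^c$ in their experiments.

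We show that no such guarantee holds for trees grown by the CART criterion \cite{CART}. The factor four becomes $n^{1+o(1)}$, this exponent is sharp, and the damage is done to the bias itself. The bias example extends to deep trees with the bootstrap, node size and feature sampling of the \texttt{randomForest} package \cite{LiawWiener2002} that was used in \cite{HM}. No fixed damping of the correction repairs it. We also show that the improvement reported in \cite{HM} can approach 100\% for a subsampled ensemble.

Earlier negative results for forests concern problems on which the forest itself fails. Greedy trees can be diverted into unhelpful cuts \cite{Biau2008,Blanc2020}, and deep forests with one covariate retain a constant variance \cite{CSW}. Closest to our methods, \cite{TKB} show that the success of CART on binary features is essentially governed by the staircase property of \cite{Abbe2022}. We borrow from these papers the use of staircases, of distracting features and of exchangeability among irrelevant features. In our harmful examples, however, the original ensemble is nearly unbiased, and the distraction is created by its own small error. The bootstrap is also known to misestimate the variance of matching estimators \cite{AbadieImbens}. We know of no earlier example in which it destroys the accuracy of an ensemble.

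\section{The Residual Bootstrap for Ensembles}\label{sec:setup}

We observe $n$ independent pairs from the model
\[
Y_i=F(X_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2)\text{ independent of }X_i,
\]
with $\|F\|_\infty\le3$ and $0<\sigma\le1$. In the examples $X$ is uniform on $\{-1,1\}^d$. Norms and inner products are taken under the law of $X$. An estimate $\hat f$ has risk $R(\hat f)=E\|\hat f-F\|^2$ and squared bias $\|E\hat f-F\|^2\le R(\hat f)$.

Each tree is grown on $m$ draws from the data, taken with replacement, or without replacement if $m\le2n/3$. We fix $\gamma\in(0,1/2)$ and assume that $n^\gamma\le m\le n$. The ordinary bootstrap is the case $m=n$. A node is cut on the feature that maximizes
\begin{equation}\label{eq:gain}
\frac{N_+N_-}{N_++N_-}\,(\bar Y_+-\bar Y_-)^2,
\end{equation}
where $N_\pm\ge1$ and $\bar Y_\pm$ are the numbers of draws and the mean responses in its two children. Ties are broken uniformly at random and a leaf predicts its mean response. All features are examined at each node unless we say otherwise.

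The correction of \cite{HM} has three steps.
\begin{enumerate}
\item Let $\hat F$ be the average of $B$ independently drawn trees.
\item Independently $B_o$ times, generate errors $e_1,\ldots,e_n$, set $Y_i^o=\hat F(X_i)+e_i$, and grow one tree on $m$ new draws from the pairs $(X_i,Y_i^o)$. Let $\hat F^o$ be the average of these trees.
\item Return $\hat F^c=2\hat F-\hat F^o$.
\end{enumerate}
In \cite{HM} the $e_i$ are resampled from the out-of-bag residuals. We set such a residual to zero if the observation is in every bag. More generally, we allow any scheme with the following property.
\begin{description}
\item[(R)] Given the data and the first ensemble, the $e_i$ are independent with a common mean $\mu$. Either $|e_i|\le4\max_k|Y_k|$ for all $i$, or all $e_i$ are $N(0,\sigma^2)$.
\end{description}
This covers out-of-bag and in-sample residuals, centered or not. It also covers the wild bootstrap with random signs, the true error distribution, and $e_i=0$.

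Throughout, $\ell=\log n$, the constant $C$ depends only on $\gamma$, and $n$ is large enough in terms of $\gamma$. All bounds are uniform over the stated ranges of the remaining parameters.

\section{An Example with Four Features}\label{sec:small}

Write $x=(u_1,u_2,u_3,t)$ and $s=(u_1+u_2)u_3/2$, so that $\|s\|^2=1/2$. Consider
\[
F_0=\delta u_1+u_1u_2+s+4\delta\,u_1u_2t,\qquad F_1=F_0-\delta t .
\]

\begin{thm}\label{thm:small}
Let the trees have depth three and let $\ell^3/\sqrt m\le\delta\le1/16$.
\begin{enumerate}
\item[(i)] If $F=F_0$, then for all $B,B_o\ge1$ and every scheme satisfying (R),
\[
R(\hat F)=(8+o(1))\,\delta^2,\qquad \|E\hat F^c-F\|^2\ge\tfrac12-o(1).
\]
\item[(ii)] Let $F=F_1$, $m\le\sqrt n$, $B\ge m$ and $B_o\ge1$. For the out-of-bag scheme, and for every scheme satisfying (R) with $\mu=0$,
\[
\|E\hat F-F\|^2\ge\tfrac18-o(1),\qquad R(\hat F^c)\le C\delta^2 .
\]
\end{enumerate}
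\end{thm}

All proofs are in the appendices, but the mechanism is easily described. The only main effect in $F_0$ is $\delta u_1$, so a tree cuts on $u_1$ and then on $u_2$. Where $u_1u_2=1$ it spends its last cut on $u_3$ and captures $s$. Where $u_1u_2=-1$ we have $s=0$, and the last cut goes to $t$. The interaction $4\delta u_1u_2t$ is thus fitted on half of the space, which leaves a main effect $-2\delta t$ in $\hat F$ that $F_0$ does not have. The bootstrap trees cut on $t$ first and run out of depth before they reach $s$. The bootstrap concludes that the ensemble has missed $s$, and the correction adds a second copy.

Under $F_1$, the features $u_1$ and $t$ are tied at the root and half of the original trees miss $s$. The bootstrap trees all miss it, and doubling is now the right thing to do.

With $\delta=\ell^3/\sqrt m$, the correction multiplies the risk by at least $m/(C\ell^6)$ in (i), and divides it by at least as much in (ii). The two regression functions differ by only $\delta$. We may also hold $\delta$, and hence the data distribution, fixed. For $F_0$ with $\delta=1/20$, the risk of $\hat F$ tends to $0.02$ and that of $\hat F^c$ is asymptotically at least $0.5$.

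\section{Deep Trees and Random Forests}\label{sec:deep}

The example above relies on a depth limit, which RF does not have. Here we use its usual stopping rule: with node size $k$, a node is a leaf when it holds at most $k$ draws or no feature separates them.

A deep tree still has at most $m$ leaves. We therefore choose a signal that needs nearly all of them, and arrange for the bootstrap trees to waste their first $q$ levels. Set
\[
r=\lfloor\log_2(m/\ell^6)\rfloor,\quad q=\lceil9\log_2\ell\rceil,\quad D=\lceil\ell^{15}\rceil,\quad \kappa=1/\ell,\quad \eta=\ell^{30}/\sqrt m .
\]
The features are $u_1,\ldots,u_r$, then $t_1,\ldots,t_q$, and $D$ irrelevant ones. With $\chi_j=u_1\cdots u_j$, define
\begin{equation}\label{eq:F}
\begin{split}
F={}&\frac{\eta}{20}\chi_1+\kappa\chi_2+\kappa\chi_3+\eta\chi_2\sum_{j=1}^q t_j\\
&+\one\{\chi_2=1\}\Big(\kappa\sum_{j=4}^{r-1}\chi_j+\chi_r\Big)
+\one\{\chi_2=-1\}\,\kappa\,t_1\cdots t_q\sum_{j=4}^{r-q}\chi_j .
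\end{split}
\end{equation}
We have $\|F\|_\infty\le1+r/\ell+o(1)\le3$ and $\Var F(X)=1/2+o(1)$. Nearly all of this variance comes from the term $\one\{\chi_2=1\}\chi_r$.

\begin{thm}\label{thm:deep}
Let $F$ be given by \eqref{eq:F}, let the node size satisfy $1\le k\le5$, and let $\ell^{50}/\sqrt m\le\sigma\le1$. For all $B,B_o\ge1$ and every scheme satisfying (R),
\begin{equation}\label{eq:good}
\|E\hat F-F\|^2\le\frac{C\ell^{68}}m,\qquad
R(\hat F)\le\frac{C\ell^{68}}m+C\sigma^2\Big(\frac mn+\frac1B\Big)\log\ell ,
\end{equation}
while for every fixed real $\lambda$,
\begin{equation}\label{eq:bad}
\big\|E[\hat F+\lambda(\hat F-\hat F^o)]-F\big\|^2\ge\frac{\lambda^2}2-o(1).
\end{equation}
The same bounds hold if each feature is entered as $\lceil\ell^2\rceil$ identical columns and each node examines a uniformly chosen set of \texttt{mtry} columns, with \texttt{mtry} at least a quarter of their number.
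\end{thm}

The choice $\lambda=1$ gives $\hat F^c$. Taking $m=n$, $k=5$ and a third of the columns gives the default regression forest of \cite{LiawWiener2002}. At any fixed $\sigma\in(0,1]$, this forest has squared bias at most $n^{-1+o(1)}$. After correction it is asymptotically at least as biased as the best constant.

The variance term in \eqref{eq:good} also vanishes if $\sigma$ is fixed, $m=o(n/\log\ell)$ and $B/\log\ell\to\infty$. For $m=n$ our bound vanishes only if the noise decreases. At the smallest permitted $\sigma$ the entire risk of $\hat F$ is then at most $n^{-1+o(1)}$. We have not tried to reduce the powers of $\ell$, and the theorem should be read as an asymptotic statement.

The main difficulty in the proof is that a deep forest partly memorizes its training responses. The fitted values $\hat F(X_i)$ therefore retain some of the signal that the forest misses at new points, and this weakens the spurious main effects. We show that for $k\le5$ at most a fraction $11/15+o(1)$ of that signal is retained.

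\section{Limits on the Harm}

The next result shows that Theorem \ref{thm:small}(i) is extremal up to logarithms. Let $R_n(\hat F)=E\,n^{-1}\sum_i(\hat F(X_i)-F(X_i))^2$ be the risk at the training points.

\begin{thm}\label{thm:upper}
Let $X$ have any distribution. Use any base learner whose predictions lie in the range of its training responses, and shift by $a$ when $a$ is added to every response.
\begin{enumerate}
\item[(i)] Under (R), $\;R(\hat F^c)\le C\,n\ell\,\sigma^{-2}R(\hat F)$.
\item[(ii)] If the $e_i$ are $N(0,\sigma^2)$, then
\[
R(\hat F^c)\le C\Big\{R(\hat F)+\frac{m\ell}{\sigma^2}R_n(\hat F)+\frac{\ell}{B_o}+\frac1n\Big\}.
\]
\end{enumerate}
\end{thm}

For fixed $\sigma$ and $m=n$, the largest possible value of $R(\hat F^c)/R(\hat F)$ therefore lies between constant multiples of $n/\ell^6$ and $n\ell$.

Part (ii) says how accurate an ensemble must be before a bootstrap from the true error distribution is certain to be safe. For fixed $\sigma$ and $B_o/\ell\to\infty$, it suffices that $R$ and $R_n$ be $o(1/(m\ell))$. It does not suffice that they be $O(\ell^6/m)$, since both have that order in the proof of Theorem \ref{thm:small}(i) with the smallest $\delta$.

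\section{Conclusion}

A residual bootstrap assumes that a learner behaves on its own fit much as it does on the truth. We have shown that for greedy trees this can fail even when the squared error of the fit is $n^{-1+o(1)}$. More trees, the true error distribution and a smaller fixed step all leave the failure in place. Any guarantee for the correction must therefore restrict the problem or the way cuts are chosen.

Our examples are adversarial and do not contradict the gains observed in \cite{HM}. They do not apply to a step $\lambda$ chosen on held-out data, and they give a reason to choose it that way. We have not found a single distribution, independent of $n$, for which the risk of a forest tends to zero and that of its correction does not. Whether one exists with finitely many continuous features remains open.

\appendix

\section{Preliminaries}

Call an event {\em negligible} if its probability is $O(n^{-a})$ for every $a$. Every tree below is bounded in absolute value by a variable with fourth moment $O(\ell^2)$. Suppose that each tree of an ensemble is replaced by another such function on a negligible event. By Cauchy--Schwarz and convexity, the sup norm of the change in the ensemble has second moment $O(n^{-a})$ for every $a$, whatever the number of trees. We discard negligible events in this way without further comment.

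Let $w_i$ be the number of times observation $i$ is drawn for a given tree. Call $w$ {\em regular} if $\max_iw_i\le\ell$ and at most $2n/3$ of the $w_i$ are positive. This always holds without replacement. With replacement, $P(w_i\ge j)\le1/j!$, and the number of positive $w_i$ has mean at most $(1-e^{-1}+o(1))n$ and concentrates by the bounded differences inequality. Irregular $w$ are thus negligible.

For a subcube $Q$, let $|Q|$ be its probability, $N_Q$ its number of draws and $\bar Y_Q$ their mean response.

\begin{lem}\label{lem:conc}
Let $d\le\ell^{20}$. Outside a negligible event, every subcube with $m|Q|\ge\ell^4$ satisfies
\[
\Big|\frac{N_Q}{m|Q|}-1\Big|\le\frac{\ell^{3/2}}{\sqrt{m|Q|}},\qquad
\big|\bar Y_Q-E[F\mid Q]\big|\le\frac{\ell^{3/2}}{\sqrt{m|Q|}} .
\]
\end{lem}

\begin{proof}
Fix a regular $w$. The sum $N_Q=\sum_iw_i\one\{X_i\in Q\}$ has terms at most $\ell$ and variance at most $\ell m|Q|$. By Bernstein's inequality the first bound fails with probability at most $2e^{-\ell^2/3}$. Given which $X_i$ lie in $Q$, the corresponding $Y_i-E[F\mid Q]$ are independent, centered and sub-Gaussian with variance proxy $10$. Their squared weights sum to at most $\ell N_Q$. So when the first bound holds, the second fails with probability at most $2e^{-\ell^2/40}$. There are at most $(2d+1)^{\log_2m}=e^{o(\ell^2)}$ subcubes to consider.
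\end{proof}

The {\em effect} of a feature $h$ on a function $f$ at a node $Q$ that does not fix $h$ is $E[fx_h\mid Q]$. Its sample version is $\Delta_h=(\bar Y_+-\bar Y_-)/2$. When every possible child has $(1+o(1))m|Q|/2$ draws, the criterion \eqref{eq:gain} equals $(1+o(1))m|Q|\Delta_h^2$. Suppose in addition that the sampling errors are of smaller order than the largest absolute effect. Then a feature whose absolute effect is at most $2/3$ of the largest is not chosen. This is how we identify cuts below.

The following variance bound is a standard consequence of the decomposition in \cite{Hoeffding1948}.

\begin{lem}\label{lem:var}
Let $U$ be a function of the draws and the random seed of one tree. Its average over $B$ trees has variance at most $(m/n+1/B)EU^2$.
\end{lem}

\begin{proof}
The variance is at most $\Var E[U\mid\text{data}]+EU^2/B$. Write $E[U\mid w,\text{data}]=\sum_IU_{w,I}$ for the Hoeffding decomposition over sets $I$ of observations. For $I\neq\emptyset$, the term $U_{w,I}$ vanishes unless all of $I$ is drawn, which has probability at most $m/n$. Hence $E(E_wU_{w,I})^2\le(m/n)EU_{w,I}^2$ by Cauchy--Schwarz. Now sum over $I\ne\emptyset$, using orthogonality.
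\end{proof}

\section{Proof of Theorem \ref{thm:small}}

Let $F=F_\theta$ with $\theta\in\{0,1\}$. The errors in Lemma \ref{lem:conc} are $O(\ell^{3/2}/\sqrt m)=o(\delta)$ for all subcubes.

\paragraph{The original trees.} At the root, $u_1$ has effect $\delta$, $t$ has effect $-\theta\delta$ and the other features have none.

Suppose that the root cut is on $u_1$. The absolute effects of $u_2,u_3,t$ are then $1,1/2,\theta\delta$, so $u_2$ is next. Where $u_1u_2=1$, the absolute effects of $u_3$ and $t$ are $1$ and $(4-\theta)\delta\le1/4$, so $u_3$ is cut. Where $u_1u_2=-1$, they are $0$ and $(4+\theta)\delta$, so $t$ is cut. The tree equals $F-(4-\theta)\delta t\one\{u_1u_2=1\}+o(\delta)$ uniformly.

Suppose that $\theta=1$ and the root cut is on $t$. Only $u_1$ then has an effect, equal to $\delta$. After that cut, $u_2$ has absolute effect at least $1-4\delta\ge3/4$ and $u_3$ has $1/2$, so $u_2$ is cut. The tree equals $F-s+o(\delta)$.

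Let $\hat p$ be the fraction of trees whose root cut is on $u_1$, taking $\hat p=1$ if $\theta=0$. Then $\hat F=H+o(\delta)$ uniformly, where
\[
H=\delta u_1+u_1u_2+\hat p\,s-\alpha t+\beta u_1u_2t,
\]
\[
\alpha=\theta\delta+\hat p(4-\theta)\delta/2,\qquad \beta=4\delta-\hat p(4-\theta)\delta/2 .
\]
For $\theta=0$ we have $H-F=-4\delta t\one\{u_1u_2=1\}$. This gives $R(\hat F)=(8+o(1))\delta^2$ and $R_n(\hat F)=O(\delta^2)$.

\paragraph{The bootstrap trees.} By Lemma \ref{lem:conc}, each of the 16 points of the cube receives a fraction $1/16+o(\delta)$ of the new draws. We may assume that $\max_i|Y_i|\le\ell$. Condition on the data, the first ensemble and the new draws. By (R) and the sub-Gaussian tail bound, the mean of $e_i-\mu$ over the draws in a subcube exceeds $\ell^{5/2}/\sqrt m$ in absolute value with probability at most $2e^{-\ell^2/C}$. Every subcube $Q$ therefore has mean response $E[H\mid Q]+\mu+o(\delta)$.

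If $\hat p\ge1/3$, then $\alpha\ge3\delta/2$ and the root cut is on $t$. As before, the next cuts are on $u_1$ and $u_2$, since $0\le\beta\le1/4$. Hence
\begin{equation}\label{eq:smallc}
\hat F^o=H-\hat p\,s+\mu+o(\delta),\qquad \hat F^c=H+\hat p\,s-\mu+o(\delta).
\end{equation}
For $\theta=0$ this yields $\langle E\hat F^c-F,s\rangle=1/2+o(1)$. Cauchy--Schwarz completes the proof of (i).

\paragraph{The tie at the root.} Now let $\theta=1$ and fix a regular $w$. Let $y_0$, $y_h$ and $p_h$ be the averages of $Y$, $Yx_h$ and $x_h$ over the draws. At the root, \eqref{eq:gain} equals $m(y_h-y_0p_h)^2/(1-p_h^2)$. Both $y_0$ and $p_h$ are $O(\ell^{3/2}/\sqrt m)$, so the square root of the criterion is $\sqrt m\,\{|y_h|+O(\ell^3/m)\}$. Also $y_{u_1}>0>y_t$. The cut is therefore determined by the sign of
\[
y_{u_1}+y_t=\frac1m\sum_iw_iY_i(u_{i1}+t_i),
\]
unless this sum is $O(\ell^3/m)$. The variables $Y_i(u_{i1}+t_i)$ are independent with mean zero, variance at least $1$ and bounded third absolute moment. We have $\sum w_i^2\ge m$ and $\sum w_i^3/(\sum w_i^2)^{3/2}\le\ell/\sqrt m$. The Berry--Esseen theorem thus gives $E\hat p=1/2+O(\ell^3/\sqrt m)$. It follows that $\langle E\hat F-F,s\rangle=-1/4+o(1)$, which is the first claim of (ii).

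By Lemma \ref{lem:var}, $m\le\sqrt n$ and $B\ge m$, we have $E(\hat p-1/2)^2\le C\delta^2$. In particular $P(\hat p<1/3)\le C\delta^2$, and on this event our control of the subcube means still gives $|\hat F^c+\mu|\le C$. Otherwise \eqref{eq:smallc} gives $\hat F^c-F=(2\hat p-1)s-\mu+O(\delta)$. Hence $R(\hat F^c)\le C\delta^2+CE\mu^2$.

It remains to bound $\mu$ for the out-of-bag scheme. If observation $i$ lies in a fraction $f_i$ of the bags, its out-of-bag residual differs from $Y_i-\hat F(X_i)$ by at most $2f_i\max_k|Y_k|$. The $f_i$ average at most $m/n$. The average of $Y_i-\hat F(X_i)$ is $o(\delta)$, because $F-H$ has mean zero, and the mean error and the 16 sample frequencies lie within $\ell/\sqrt n$ of their expectations. So $|\mu|\le o(\delta)+2\ell m/n=o(\delta)$. \qed

\section{Proof of Theorem \ref{thm:deep}}

Put $N=m2^{-r}$, so that $\ell^6\le N<2\ell^6$ and $\ell^9\le2^q<2\ell^9$. We break ties using an independent random ordering of the features for each subcube. Duplicated columns are treated in the last step.

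\subsection*{Step 1: the first $r$ levels of an original tree}

Define {\em positive cells} by fixing $u_1,\ldots,u_r$ with $\chi_2=1$. Define {\em negative cells} by fixing $u_1,\ldots,u_{r-q},t_1,\ldots,t_q$ with $\chi_2=-1$. These $2^r$ cells partition the cube. From \eqref{eq:F}, the nonzero absolute effects on $F$ are as follows.
\begin{center}
\begin{tabular}{|l|l|}\hline
Features fixed at the node & Nonzero absolute effects\\\hline
none & $u_1$: $\eta/20$\\
$u_1$ & $u_2$: $\kappa$\\
$u_1,u_2$ & $u_3$: $\kappa$; each $t$: $\eta$\\
$u_1,\ldots,u_j$ with $\chi_2=1$, $3\le j<r$ & $u_{j+1}$: $\kappa$ or $1$; each $t$: $\eta$\\
$u_1,u_2,u_3$ with $\chi_2=-1$, and fewer than $q$ of the $t$'s & each remaining $t$: $\eta$\\
$u_1,\ldots,u_j$ with $\chi_2=-1$, $3\le j<r-q$, and all $t$'s & $u_{j+1}$: $\kappa$\\\hline
\end{tabular}
\end{center}
The errors in Lemma \ref{lem:conc} are $O(\ell^6/\sqrt m)=o(\eta)$ down to depth $q+3$, and at most $\ell^{-3/2}=o(\kappa)$ down to depth $r$. Also $\eta=o(\kappa)$. Outside a negligible event, the nodes at depth $r$ are therefore exactly the cells, and each has $(1+o(1))N$ draws.

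Let $G$ be the average of $F$ over each cell, and let $\xi_i=Y_i-G(X_i)$. Thus
\[
G=F-\eta\one\{\chi_2=1\}\sum_jt_j,\qquad \xi_i=\epsilon_i+\eta\one\{\chi_2(X_i)=1\}\sum_jt_{ij}.
\]
If $w$ is regular and a cell has between $1$ and $2N$ draws, define $\phi$ on that cell to be the tree grown there from the responses $\xi_i$. Otherwise put $\phi=0$ on the cell. The original tree equals $G+\phi$ outside a negligible event. Since $|\phi(x)|$ is bounded by the largest of at most $2N$ values $|\xi_i|$, and $\eta q\le\sigma$,
\begin{equation}\label{eq:phi2}
E\phi(x)^2\le C\sigma^2\log\ell .
\end{equation}

\subsection*{Step 2: the original ensemble}

Condition on a regular $w$ and on the cell of every observation, and consider a cell with between $1$ and $2N$ draws. Changing the sign of every $\xi_i$ preserves the cuts and changes the sign of $\phi$. On a negative cell $\xi_i=\epsilon_i$, so there $\phi$ has mean zero, even given all the features.

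On a positive cell, let $I$ be the set of distinct observations drawn and put $\nu_i=\eta\sum_jt_{ij}$. Let $P_0$ be the law under which the $\xi_i$, $i\in I$, are independent $N(0,\sigma^2)$ variables, independent of the features. The true law of the variables that determine $\phi$ has density
\[
L=\exp(\Lambda-v/2),\qquad \Lambda=\sigma^{-2}\sum_{i\in I}\nu_i\xi_i,\qquad v=\sigma^{-2}\sum_{i\in I}\nu_i^2
\]
with respect to $P_0$. Since $\eta/\sigma\le\ell^{-20}$, we have $v\le\rho^2:=2Nq^2\eta^2/\sigma^2\le1$. Given the features, $\Lambda$ is $N(0,v)$ under $P_0$, so
\begin{equation}\label{eq:LR}
E_0(L-1)^2=E_0(e^v-1)\le2\rho^2,\qquad E_0(L-1-\Lambda)^2=E_0(e^v-1-v)\le\rho^4 .
\end{equation}
Moreover $\sup|\phi|$ has $L^4(P_0)$ norm at most $C\sigma\sqrt\ell$, and $E_0\phi(x)=0$. Hence
\[
|E\phi(x)|=|E_0\phi(x)(L-1)|\le C\sigma\sqrt\ell\,\rho\le C\ell^4\eta .
\]
Together with $|G-F|\le q\eta$, this proves the bias bound in \eqref{eq:good}. The risk bound follows from \eqref{eq:phi2} and Lemma \ref{lem:var} applied to $\phi(x)$.

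\subsection*{Step 3: the fitted values}

For a set $A$ of features, let $x_A$ be their product. Let $\mathcal A$ consist of the nonempty sets having at most one member outside $\{t_1,\ldots,t_q\}$, so that $|\mathcal A|\le C\ell^{24}$. For one original tree, put
\[
Z_A=\frac1n\sum_{i=1}^n\phi(X_i)x_A(X_i),\qquad \zeta_A(w)=E[Z_A\mid w].
\]

\begin{lem}\label{lem:fitted}
For every $w$ and every $A\in\mathcal A$, we have $\Var(Z_A\mid w)\le C\ell^{13}/m$. If $A=\{t_j\}$ for some $j$, then $\zeta_A(w)\le(11/30+C/\ell)\eta$. For all other $A\in\mathcal A$, $|\zeta_A(w)|\le C\eta\ell^{-13}$.
\end{lem}

\begin{proof}
We may take $w$ regular, since otherwise $\phi=0$.

{\em Variance.} The Efron--Stein inequality \cite{EfronStein} bounds the variance of a function of independent inputs by half the sum of its mean squared changes when one input is resampled. Our inputs are the $n$ observations and the $2^r$ collections of tie-breaking orders, one for each cell. The number of observations in a fixed cell, or in the cell of a given observation, has $L^4$ norm at most $Cn2^{-r}$. The $L^4$ norm of $\max_i|\xi_i|$ is at most $C\sqrt\ell$. Resampling a drawn observation or the orders of a cell alters $\phi$ on at most two cells, and so contributes at most $C\ell4^{-r}$. Resampling any other observation alters one summand and contributes at most $C\ell/n^2$. The total is at most $C\ell\{(m+2^r)4^{-r}+1/n\}\le C\ell^{13}/m$.

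{\em Symmetries.} Negative cells contribute nothing to the mean, by Step 2. Suppose that $A$ contains some $u_j$, necessarily only one. For all observations with $\chi_2=1$, change the sign of $u_j$ if $j\ge3$, or of both $u_1$ and $u_2$ if $j\le2$. Keep the $\epsilon_i$ fixed and carry the tie-breaking orders along. This preserves the joint law and every $\phi(X_i)$, and it reverses $x_A(X_i)$ on positive cells. So $\zeta_A(w)=0$.

Now suppose that $A$ contains no $u_j$. Condition as in Step 2, and let $i$ be any observation in a positive cell, drawn or not. Write $\Lambda=\eta\sigma^{-2}\sum_j\Lambda_j$, where $\Lambda_j=\sum_{i'\in I}\xi_{i'}t_{i'j}$. Sign symmetry gives $E_0[\phi(X_i)x_A(X_i)]=0$. By \eqref{eq:LR} and the bound $\sigma\sqrt\ell\rho^2\le C\eta\ell^{-13}$,
\begin{equation}\label{eq:lin}
E[\phi(X_i)x_A(X_i)]=\frac\eta{\sigma^2}\sum_{j=1}^qE_0[\phi(X_i)x_A(X_i)\Lambda_j]+O(\eta\ell^{-13}).
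\end{equation}
Call a feature {\em free} if the cell does not fix it. Changing the sign of one free feature for all observations in the cell preserves $P_0$ and the fitted values. It reverses $x_A(X_i)\Lambda_j$ if that feature lies in the symmetric difference of $A$ and $\{t_j\}$. So the $j$th term of \eqref{eq:lin} vanishes unless $A=\{t_j\}$. This proves the last claim of the lemma.

{\em Memorization.} Let $A=\{t_j\}$, and let $\phi'$ be the tree grown on the cell with $t_j$ withheld. It equals $\phi$ unless $\phi$ cuts on $t_j$. Under $P_0$ there are at least $D$ free features, they are exchangeable, and $\phi$ makes fewer than $2N$ cuts. Thus $P_0(\phi'\ne\phi)\le2N/D$. By H\"older's inequality, replacing $\phi$ by $\phi'$ changes $E_0[\phi(X_i)t_{ij}\Lambda_j]$ by at most
\[
C\sigma\sqrt\ell\cdot\sigma\sqrt N\cdot\sqrt{N/D}\le C\sigma^2/\ell .
\]
Under $P_0$, the values of $t_j$ are independent of the responses and of all the $\phi'(X_i)$. Therefore $E_0[\phi'(X_i)t_{ij}\Lambda_j]$ equals $E_0[\phi'(X_i)\xi_i]$ if $i\in I$, and is zero otherwise.

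The event that two members of $I$ agree on all $D$ irrelevant features is negligible. Outside it, each leaf of $\phi'$ holds either one distinct observation or at most five draws. Suppose that a leaf has $a$ distinct observations, with responses $\xi\in\mathbb R^a$ and shares $\pi\in\mathbb R^a$ of its draws. Then
\[
\sum_{i\text{ in the leaf}}\phi'(X_i)\xi_i=(\pi^T\xi)(\one^T\xi)\le\tfrac12\Big(1+\sqrt{a\,\pi^T\pi}\Big)\xi^T\xi\le\tfrac{11}{10}\,\xi^T\xi .
\]
The first inequality uses the largest eigenvalue of $(\pi\one^T+\one\pi^T)/2$. For the second, among all multiplicities with sum at most five, $a\pi^T\pi$ is largest at $(4,1)$, where it is $34/25$.

It follows that $\sum_{i\in I}E_0[\phi'(X_i)\xi_i]\le(11/10+C/\ell)\sigma^2|I|$. Given $w$, the expected total of $|I|$ over positive cells is at most $n/3$. Summing \eqref{eq:lin} over observations and dividing by $n$ gives $\zeta_A(w)\le(11/30+C/\ell)\eta$.
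\end{proof}

Let $w^1,\ldots,w^B$ be the draws of the original trees, and put
\[
g_A=\langle G,x_A\rangle+\frac1B\sum_{b=1}^B\zeta_A(w^b).
\]
Substitute $\one\{\chi_2=\pm1\}=(1\pm\chi_2)/2$ in $G$. Every resulting monomial contains at least two of the $u$'s, except for $\eta u_1/20$ and the terms $-\eta t_j/2$. Lemma \ref{lem:fitted} therefore gives
\begin{equation}\label{eq:g}
g_{\{t_j\}}\le-\Big(\frac2{15}-\frac C\ell\Big)\eta,\qquad g_{\{u_1\}}=\frac\eta{20}+O(\eta\ell^{-13}),\qquad |g_A|\le C\eta\ell^{-13}\ \text{ for other }A\in\mathcal A .
\end{equation}
Its variance bound and convexity also give, for every $B$,
\begin{equation}\label{eq:f}
E(f_A-g_A)^2\le\frac{C\ell^{13}}m,\qquad\text{where } f_A=\frac1n\sum_i\hat F(X_i)x_A(X_i).
\end{equation}

\subsection*{Step 4: the first $q$ levels of a bootstrap tree}

Let $w^o$ be the draws of one bootstrap tree $T^o$. Define
\[
y_A=\frac1m\sum_iw_i^o(Y_i^o-\mu)x_A(X_i),\qquad p_A=\frac1m\sum_iw_i^ox_A(X_i),\qquad M=\max_i|Y_i^o-\mu| .
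\]
We have $E\sum_i(w_i^o)^2\le2m$. By (R), given the data and the first ensemble, $y_A$ has mean $f_A$ and variance at most $C(1+\max_iY_i^2)/m$. With \eqref{eq:f} we obtain, for $A\in\mathcal A$,
\[
E(y_A-g_A)^2\le C\ell^{13}/m,\qquad Ep_A^2\le2/m,\qquad EM^2\le C\ell .
\]
Let $\mathcal E$ be the event that $M\le\ell^2$ and that, for every $A\in\mathcal A$,
\[
|y_A-g_A|\le\eta2^{-q}\ell^{-1},\qquad |p_A|\le\eta2^{-q}\ell^{-3}.
\]
Since $m\eta^2=\ell^{60}$, Chebyshev's inequality and a union bound give
\[
P(\mathcal E^c)\le C\big(\ell^{-3}+\ell^{24+13+18+2-60}+\ell^{24+18+6-60}\big)\le C\ell^{-3}.
\]

Work on $\mathcal E$. Consider a node that fixes only a proper subset $S$ of the $t$'s, and a feature $h\notin S$. For $A\subseteq S$, let $c_A$ be the constant value of $x_A$ on this node. The two children of a cut on $h$ have indicators $2^{-|S|-1}(1\pm x_h)\sum_{A\subseteq S}c_Ax_A$. Hence $N_\pm=m2^{-|S|-1}(1+\omega_\pm)$ with $|\omega_\pm|\le\eta\ell^{-3}$, and
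\[
(1+\omega_\pm)(\bar Y^o_\pm-\mu)=\sum_{A\subseteq S}c_A\big(y_A\pm y_{A\cup\{h\}}\big).
\]
Subtract these equations and use $|\bar Y^o_\pm-\mu|\le\ell^2$, \eqref{eq:g} and $2^q<2\ell^9$. The result is
\[
\Delta_h=\sum_{A\subseteq S}c_Ay_{A\cup\{h\}}+O(\eta/\ell)=g_{\{h\}}+O(\eta/\ell).
\]
Thus $|\Delta_h|\ge(2/15-o(1))\eta$ for each remaining $t_j$, while $|\Delta_h|\le(1/20+o(1))\eta$ for every other feature. The node is therefore cut on one of the $t$'s. By induction, every leaf of $T^o$ fixes all of $t_1,\ldots,t_q$.

\subsection*{Step 5: counting leaves}

Let $s=\one\{\chi_2=1\}\chi_r$, so that $\langle F,s\rangle=\|s\|^2=1/2$ and $\langle1,s\rangle=0$. The integral of $s$ over a leaf is zero unless that leaf fixes all of $u_3,\ldots,u_r$. On $\mathcal E$, such a leaf has probability at most $2^{-q-r+2}$. There are at most $m$ leaves, so these leaves have total probability at most $4N2^{-q}\le8\ell^{-3}$. Since $|T^o-\mu|\le M$,
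\[
E|\langle T^o,s\rangle|\le8\ell^{-3}EM+\{EM^2\,P(\mathcal E^c)\}^{1/2}\le C/\ell .
\]
Hence $\langle E\hat F^o,s\rangle=o(1)$, whereas $\langle E\hat F,s\rangle=1/2+o(1)$ by Step 2. The bias of $\hat F+\lambda(\hat F-\hat F^o)$ thus has inner product $\lambda/2+o(1)$ with $s$. Cauchy--Schwarz gives \eqref{eq:bad}.

\subsection*{Step 6: sampling the columns}

With $\lceil\ell^2\rceil$ copies of each feature, a node misses all copies of a given feature with probability at most $(3/4)^{\ell^2}$. A tree has fewer than $2m$ nodes, so the event that any node misses any feature is negligible. Given that a node sees every feature, its cut is uniform among the maximizers of \eqref{eq:gain}, by symmetry. Each tree can therefore be coupled to agree, outside a negligible event, with a tree that examines all features. Steps 1 to 5 then apply unchanged. \qed

\section{Proof of Theorem \ref{thm:upper}}

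For (i), let $\bar\epsilon$ be the mean of the $n$ errors. By the shift property, $\hat F(x)-\bar\epsilon$ depends only on the features, the randomization and the differences $\epsilon_i-\bar\epsilon$. It is therefore independent of $\bar\epsilon$, and $R(\hat F)\ge\sigma^2/n$. By the range property and (R), $R(\hat F^c)\le C\ell$. These two bounds give (i).

For (ii), let $\bar F=E[\hat F\mid X_1,\ldots,X_n]$, and let $\bar F^o$ be the mean of $\hat F^o$ given the data and the first ensemble. Then
\[
\hat F^c-F=2(\hat F-F)-(\bar F-F)-(\hat F^o-\bar F^o)-(\bar F^o-\bar F).
\]
Jensen's inequality gives $E\|\bar F-F\|^2\le R(\hat F)$. Conditional independence of the bootstrap trees gives $E\|\hat F^o-\bar F^o\|^2\le C\ell/B_o$.

For the last term, we may assume that $\max_i|Y_i|\le C\sqrt\ell$. The complement has probability at most $n^{-4}$ and contributes at most $C/n$. Fix the data, the first ensemble, a point $x$, and the draws and seed of a new tree. Regard its prediction $T$ as a function of the distinct drawn responses. Let $\psi_1$ and $\psi_0$ be the Gaussian densities of these responses with covariance $\sigma^2I$ and means $\hat F(X_i)$ and $F(X_i)$, respectively. By Cauchy--Schwarz,
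\[
\Big(\int T(\psi_1-\psi_0)\Big)^2\le2\int T^2(\psi_1+\psi_0)\int\big(\sqrt{\psi_1}-\sqrt{\psi_0}\big)^2
\le\frac{C\ell}{\sigma^2}\sum_{i:\,w_i>0}\big(\hat F(X_i)-F(X_i)\big)^2 .
\]
Here we used the range property and the identity $\int(\sqrt{\psi_1}-\sqrt{\psi_0})^2=2(1-e^{-z/(8\sigma^2)})$, where $z$ is the squared distance between the two mean vectors.

Averaging $\int T(\psi_1-\psi_0)$ over the draws and the seed gives $\bar F^o(x)-\bar F(x)$. Each observation is drawn with probability at most $m/n$. Jensen's inequality therefore gives $E\|\bar F^o-\bar F\|^2\le Cm\ell\sigma^{-2}R_n(\hat F)+C/n$, which proves (ii). \qed

\end{document}
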